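# Regular Maximal Monotone Operators with a Nonmaximal Sum, and a Class Closed under Dom–Dom Sums

Claude

*Autonomous unpublished manuscript*

We show that the $\mathcal C_1$-regularity of Verona and Verona does not imply the sum theorem. On every Banach space $X$ having $c_0$ as a quotient there are a $\mathcal C_1$-regular operator $T$ and a proper convex lower semicontinuous function $f$ such that $D_T-D_{\partial f}=X$ and $T+\partial f$ is not maximal monotone. On the same spaces $\mathcal C_0$-regularity does not imply $\mathcal C_1$-regularity. In the opposite direction, and in arbitrary Banach spaces, we construct a class of $\mathcal C_1$-regular operators which is closed under sums and affine compositions satisfying the dom–dom condition. It contains every maximal monotone operator which is of type (D), or is linear, or has a closed convex domain, or has a domain with nonempty interior.

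## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit balls $B$ and $B^*$. We write $D_T$ for the domain of $T:X\rightrightarrows X^*$, $I_C$ for the indicator function of $C$, and $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. Operators $T$ and $S$ satisfy the *dom–dom condition* if $\operatorname{cone}(\operatorname{co}D_T-\operatorname{co}D_S)$ is a closed subspace.

Following Verona and Verona [14], [15], a maximal monotone operator $T$ is *$X$-regular* if
$$\max\Big\{0,\ \sup_{z\ne x,\ z^*\in T(z)}\frac{\langle z^*-x^*,x-z\rangle}{\|x-z\|}\Big\}=\operatorname{dist}(x^*,T(x))\quad\text{for all }(x,x^*).$$
Let $\mathcal C_0(T)$ be the family of closed convex sets whose interior meets $D_T$. Let $\mathcal C_1(T)$ be the family of closed convex sets $C$ such that $T$ and $\partial I_C$ satisfy the dom–dom condition. Then $T$ is *$\mathcal C_i$-regular* if the above equality holds for $T+\partial I_C$ whenever $C\in\mathcal C_i(T)$. Subdifferentials and all maximal monotone operators on reflexive spaces are $\mathcal C_1$-regular [14].

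Regularity serves in [15] as a substitute for reflexivity in Rockafellar's sum theorem [12]. By [15, Theorem 2.8], $T+S$ is maximal monotone when $T$ is $\mathcal C_1$-regular, $S$ is maximal monotone and locally inf bounded, $D_S\in\mathcal C_1(T)$, and a closure condition holds. Verona and Verona later showed that, when $D_T\cap\operatorname{int}D_S\neq\emptyset$, it suffices that $T+\partial I_C$ be maximal for all $C\in\mathcal C_0(T)$ (see the account in [20, Section 1]). Yang [20] and Boţ [4] have recently disproved the unrestricted sum theorem, but in their examples one summand is not $\mathcal C_0$-regular. This leaves three questions.

(a) Is the sum of two $\mathcal C_1$-regular operators maximal under the dom–dom condition?

(b) Does $\mathcal C_0$-regularity imply $\mathcal C_1$-regularity?

(c) Do the classical examples of regular operators lie in one class of maximal monotone operators which is closed under dom–dom sums?

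We answer (a) and (b) in the negative on every space having $c_0$ as a quotient (Theorems 2.7 and 2.8). For (a) this extends to every space containing $c_0$ or $\ell^1$. We use Yang's block maps, and his idea of prescribing row sums by a Lipschitz map into $\ell^2$ which sometimes leaves $\ell^1$. The underlying triangular operators go back to Gossez [6]; see also [1]. The new point is that the exceptional set can be invisible to all convex constraints and yet be detected by a subdifferential.

We answer (c) affirmatively in all Banach spaces (Theorem 3.4). Dom–dom sum theorems are known for two operators of the same kind: both linear or both with closed convex domain [17], both of type (D) [10], [18], or both with relatively interior domain points [19]. The published theorems for different kinds that we know of, such as those in [2], [3], [15], [21], need an interior point or further hypotheses.

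For a monotone operator $T$ put
$$G(x,x^*,T)=\inf\{\langle z^*-x^*,z-x\rangle;\ z^*\in T(z)\},$$
$$\Delta_T=\{x;\ G(x,x^*,T)>-\infty\text{ for some }x^*\}.$$
The Fitzpatrick function $\langle x^*,x\rangle-G(x,x^*,T)$ is convex and norm$\times$weak* lower semicontinuous. Hence $\Delta_T$ is an increasing union of a sequence of bounded closed convex sets. Directly from the definitions, $\operatorname{co}D_T\subseteq\Delta_T$, $\Delta_T\cap\Delta_S\subseteq\Delta_{T+S}$, and $\operatorname{dom}f\subseteq\Delta_{\partial f}$ for proper convex lower semicontinuous $f$.

We shall use the following facts about maximal monotone operators $T$ and $S$.

(i) $G(\cdot,\cdot,T)\le0$, and bounded parts of the graph of $T$ have their norm$\times$weak* closure in the graph. Also $T=T+\partial I_C$ for every closed convex $C\supseteq D_T$. In particular $\Delta_T$ lies in the closed affine hull of $D_T$.

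(ii) If $\operatorname{cone}(\Delta_T-\Delta_S)$ is a closed subspace and $G(\cdot,\cdot,T+S)\le0$, then $T+S$ is maximal monotone ([17]; see [3, Fact 2.3]).

(iii) $T$ is of type (D) if and only if $\inf_{z^*\in T(z)}\langle z^*-x^*,z-x^{**}\rangle\le0$ for all $(x^{**},x^*)\in X^{**}\times X^*$ [9]. Subdifferentials are of type (D) [5]. If $T$ and $S$ are of type (D) and $\operatorname{cone}(\Delta_T-\Delta_S)$ is a closed subspace, then $T+S$ is maximal monotone of type (D) [10, Lemma 3.5].

(iv) $T$ is *of type (FPV)* if it is maximal on every open convex set meeting $D_T$. This holds if the graph of $T$ is linear, or if $T+\partial I_C$ is maximal for all $C\in\mathcal C_0(T)$ [13, Theorems 46.1 and 44.1]. Type (FPV) implies $X$-regularity ([16, Theorem 2.6], based on [21]).

(v) If $\operatorname{int}D_T\ne\emptyset$, then $\overline{D_T}$ is convex, its interior is $\operatorname{int}D_T$, and $T$ is locally bounded there [11].

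(vi) A monotone operator $R$ with domain in a closed subspace $X_0$ is maximal if and only if $R=R+X_0^\perp$ and the induced operator $R|X_0:X_0\rightrightarrows X_0^*$ is maximal [15, Lemma 2.1].

## 2. Regular operators whose sum is not maximal

We start with four lemmas which are also needed in Section 3. A set is *CS-compact* if every convex series of its elements converges to one of its elements. Bounded closed convex sets are CS-compact, and the property passes to continuous linear images and to differences. A CS-compact set has the same interior as its closure [7].

**Lemma 2.1.** (a) *If $(U_k)$ and $(V_k)$ are increasing sequences of CS-compact sets and $\bigcup U_k-\bigcup V_k$ is absorbing, then $U_k-V_k\supseteq\delta B$ for some $k$ and some $\delta>0$.*

(b) *If $U,V,V'$ are CS-compact, $U-V\supseteq\delta B$, and $V\subseteq V'+\frac\delta2B$, then $U-V'$ is a neighborhood of $0$.*

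**Proof.** (a) We have $X=\bigcup k(U_k-V_k)$, so some $\overline{U_k-V_k}$ has an interior point $v$. For a larger $k$ this set also contains a negative multiple of $v$, and hence a neighborhood of $0$.

(b) The support function of $U-V'$ is at least $\frac\delta2\|\cdot\|$, so $\overline{U-V'}\supseteq\frac\delta2B$. □

**Lemma 2.2.** *Let $K_1\subseteq K_2\subseteq\cdots$ be nonempty closed convex sets, let $x\in\overline{\bigcup K_k}$, and let $\varepsilon>0$. There is a convex lower semicontinuous $g:X\to[0,+\infty]$ with $g=0$ on $K_1$, $g(x)\le\varepsilon$, and $D_{\partial g}\subseteq\bigcup K_k$.*

**Proof.** After passing to a subsequence, $g=\sum_k3^k\operatorname{dist}(\cdot,K_k)$ satisfies $g(x)\le\varepsilon$. Suppose that $z\notin\bigcup K_k$ and $z^*\in\partial g(z)$. Given $n$, choose $y\in K_n$ with $\|y-z\|\le\frac32\operatorname{dist}(z,K_n)$. Then
$$g(y)-g(z)\le\sum_{k<n}3^k\|y-z\|-3^n\operatorname{dist}(z,K_n)\le-\frac{3^n}6\|y-z\|.$$
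Thus $\|z^*\|\ge3^n/6$ for every $n$, which is absurd. □

We say that a point $z$ of a closed convex set $C$ *faces* $x$ if $\langle n^*,x-z\rangle>0$ for some $n^*\in\partial I_C(z)$.

**Lemma 2.3.** *Let $T$ be monotone, let $T+\partial I_C$ be maximal monotone, and put $\hat C=\overline{\operatorname{co}}(C\cup\{x\})$. If no point of $D_T\cap C$ faces $x$, then $D_T\cap\hat C\subseteq C$.*

**Proof.** The hypothesis gives $T+\partial I_C\subseteq T+\partial I_{\hat C}$. By maximality the two operators are equal. □

**Lemma 2.4.** *Let $T$ be maximal monotone. If $T+\partial I_C$ is maximal for every $C\in\mathcal C_1(T)$ (resp. every such $C$ with nonempty interior), then $T$ is $\mathcal C_1$-regular (resp. $\mathcal C_0$-regular).*

**Proof.** Let $C$ be such a set, let $K\in\mathcal C_0(T+\partial I_C)$, and take $x_0\in D_T\cap C\cap\operatorname{int}K$. Contracting towards $x_0$ shows that $\operatorname{co}D_T-C$ and $\operatorname{co}D_T-(C\cap K)$ generate the same cone. So $C\cap K$ is a set of the same kind as $C$, and $T+\partial I_C+\partial I_K=T+\partial I_{C\cap K}$ is maximal. By (iv), $T+\partial I_C$ is $X$-regular. □

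We now describe the ingredients of the construction. Let $Z=c_0(\mathbb N\times\mathbb N)$. As in [20], define bounded linear maps $m:Z^*\to\ell^1$ and $E:Z^*\to Z$ by
$$(ma)_b=\sum_ja_{b,j},\qquad(Ea)_{b,j}=a_{b,j}+2\sum_{i>j}a_{b,i}.$$
The range of $E$ contains the finitely supported families, so it is dense. Moreover
$$\langle a,Ea'\rangle+\langle a',Ea\rangle=2\langle ma,ma'\rangle_{\ell^2}.\tag{2.1}$$

**Lemma 2.5.** *Let $z_0\in Z$.*

(a) *If $a_0\in Z^*$ and $\langle a,z_0\rangle=\langle a_0,Ea\rangle$ for all $a\in\ker m$, then $z_0=-Ea_0$.*

(b) *There are $a_0\in Z^*$ and a closed subspace $\Lambda\subseteq Z^*$ such that*
$$\langle a-a_0,-Ea-z_0\rangle\le0\quad\text{for all }a\in\Lambda,\tag{2.2}$$
*and such that for every $\eta>0$ there are bounded linear maps $J:\ell^1\to\Lambda$ and $P:Z^*\to\Lambda\cap\ker m$ with $mJ=\mathrm{id}$, $\|EJ\|\le\eta$, and $\|EP-E\|\le\eta$.*

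**Proof.** (a) By (2.1), $z_0+Ea_0$ annihilates $\ker m$. It is therefore constant on each row, and it belongs to $Z$.

(b) Put $s_j=(-1)^{j-1}(1-\frac{j-1}n)^+$ and $(J_0v)_{b,j}=v_b(s_j-s_{j+1})$. Then $mJ_0=\mathrm{id}$ and $(EJ_0v)_{b,j}=v_b(s_j+s_{j+1})$, so $\|EJ_0\|\le1/n$.

If $z_0=-Ea_0$ for some $a_0$, take $\Lambda=Z^*$ and $P_0=\mathrm{id}$. Otherwise take $a_0=0$ and $\Lambda=\{a;\ \langle a,z_0\rangle=0\}$. In this case, by (a) and the Hahn–Banach theorem, $|\langle a,z_0\rangle|$ is not dominated on $\ker m$ by a multiple of $\|Ea\|$. So there is $k\in\ker m$ with $\langle k,z_0\rangle=1$ and $\|Ek\|$ arbitrarily small. Put $P_0a=a-\langle a,z_0\rangle k$.

In both cases (2.2) follows from (2.1), $P_0$ maps into $\Lambda$, $mP_0=m$, and $\|EP_0-E\|$ is as small as we wish. Choose first $n$ and then $P_0$, and set $J=P_0J_0$ and $P=P_0(\mathrm{id}-J_0m)$. □

Let $Y=Y_1\times c_0$, where $Y_1$ is $c_0$ or $\mathbb R^d$, with the supremum norm. For $y=(t,u)\in Y$ put
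$$Ay=\big((2^{-j}t_j)_j,(4^ju_j)_j\big),\qquad D_A=\Big\{y;\ \sum4^j|u_j|<\infty\Big\},$$
$$|y|^2=\sum2^{-j}t_j^2+\sum4^ju_j^2,\qquad\|y\|_0^2=\sum2^{-j}t_j^2+\sum2^{-j}u_j^2.$$
Thus $\|y\|_0\le|y|\le+\infty$, and $\langle Ay,y\rangle=|y|^2$ on $D_A$. We give $D_A$ the graph norm.

The operator $A:D_A\to Y^*$ is maximal monotone. Indeed, enumerate all the coordinates, let $\alpha_j$ be the diagonal entries, and let $(y,y^*)$ be monotonically related to $A$. Test against the vector with coordinates $\frac12(y_j+y_j^*/\alpha_j)$ for $j\le n$ and $0$ otherwise. This gives
$$\sum_{j\le n}\frac{(\alpha_jy_j-y_j^*)^2}{4\alpha_j}\le\sum_{j>n}y_jy_j^*\longrightarrow0.$$

Let $\pi$ be one of the projections $(t,u)\mapsto(t,0)$ and $(t,u)\mapsto(0,u)$. Assume that $X$ has $c_0$ as a quotient. Since $Y\times Z$ is isomorphic to $c_0$, there is a bounded linear surjection $Q:X\to Y\times Z$. We write $Qx=(y(x),z(x))$.

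**Proposition 2.6.** *Let $N\subseteq\{y\in Y;\ |y|\le1\}$ be nonempty and $\sigma$-compact. Assume that any finitely many points of $N$ with distinct images under $\pi$ are affinely independent. Then there is a maximal monotone operator $T$ on $X$, with dense domain, such that*

(a) *$y(x)\in D_A\setminus N$ and $\langle x^*,x\rangle\ge|y(x)|^2-\frac13$ whenever $x^*\in T(x)$;*

(b) *$x\in D_T$ whenever $Qx=(t,u^0,0)$, where $t\in Y_1$ and $u^0=(2,0,0,\dots)$;*

(c) *$T+\partial I_C$ is maximal monotone for every $C\in\mathcal C_1(T)$ on which $\pi y(\cdot)$ is not constant.*

**Proof.** Write $N$ as an increasing union of nonempty compact sets $N_k$, $k\ge1$. There is $\eta_k\in(0,1]$ with the following property:

(∗) any $k+2$ points of $Y$ which lie within $\eta_k$ of $N_k$, and whose images under $\pi$ are at mutual distances at least $4^{-k}$, are affinely independent (both distances taken in $\|\cdot\|_0$).

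Otherwise we could let $\eta_k\to0$ and pass to the limit in the points and in the normalized coefficients of a dependence relation. This would contradict the hypothesis on $N$.

Choose disjointly supported $\mu_k\in\ell^1$ with $\|\mu_k\|_1=1$ and $\|\mu_k\|_2\le2^{-k}\eta_k$. For $y\in D_A$ define
$$\chi_k(y)=\Big(1-\eta_k^{-1}\inf_{v\in N_k}|y-v|\Big)^+,\qquad F(y)=\sum_k\chi_k(y)\mu_k\in\ell^2.$$
Then
$$\|F(y)\|_2^2\le\tfrac13,\qquad\|F(y)-F(y')\|_2^2\le\tfrac13|y-y'|^2.\tag{2.3}$$
Also $F(y)=0$ if $|y|\ge2$, and $F(y)\notin\ell^1$ if $y\in N$.

Consider the Banach space
$$\mathcal L=\{p=(x,a)\in X\times Z^*;\ y(x)\in D_A,\ z(x)=-Ea\}$$
with norm $\|x\|+\|Ay(x)\|+\|a\|$. We write $x_p$, $a_p$, and $y_p=y(x_p)$. By the open mapping theorem there is a constant $c$ such that, for any $x\in X$, $y\in D_A$, and $a\in Z^*$, some $p\in\mathcal L$ satisfies
$$y_p=y,\qquad a_p=a,\qquad\|x_p-x\|\le c\|Qx-(y,-Ea)\|.\tag{2.4}$$

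Let $T$ be the operator with graph
$$\{(x_p,\,Q^*(Ay_p,a_p));\ p\in\mathcal L,\ ma_p=F(y_p)\}.$$
By (2.1), the monotonicity product of two points of this graph is $|y-y'|^2-\|F(y)-F(y')\|_2^2$. So (2.3) shows that $T$ is monotone, and (a) and (b) follow at once from the properties of $F$. We shall use three claims, whose proofs are postponed.

*Claim I.* Let $\kappa>0$ and $n$ satisfy $\sum_{k>n}2(k+1)4^{-k}<\kappa$. Let $\zeta:[0,1]\to D_A$ take its values in an affine subspace of dimension at most $n+1$, and suppose that $\|\pi\zeta(\sigma)-\pi\zeta(\sigma')\|_0\ge\kappa|\sigma-\sigma'|$ for all $\sigma,\sigma'$. Then there is $\sigma$ such that $\chi_k(\zeta(\sigma))=0$ for all $k>n$.

Applied to short segments, Claim I shows that $\Omega=\{y\in D_A;\ F(y)\in\ell^1\}$ is dense in $D_A$. By Lemma 2.5(b), $m$ is onto and $E(\ker m)$ is dense in $Z$. Hence $D_T$ is dense in $X$.

Let $(x_0,x_0^*)$ be monotonically related to $T$, and write $Qx_0=(y_0,z_0)$. We may translate $x_p$ by elements of $\ker Q$ without leaving the graph, so $x_0^*$ vanishes on $\ker Q$. Thus $x_0^*=Q^*(y_0^*,a_0)$. We may also translate $a_p$ by any $k\in\ker m$. The monotonicity product is affine in $k$, with linear part $\langle a_0,Ek\rangle-\langle k,z_0\rangle$, which must therefore vanish. By Lemma 2.5(a), $z_0=-Ea_0$. Consequently
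$$\langle Ay-y_0^*,y-y_0\rangle\ge\|F(y)-ma_0\|_2^2$$
for $y\in\Omega$, and by continuity for all $y\in D_A$. The maximality of $A$ gives $y_0\in D_A$ and $y_0^*=Ay_0$. Taking $y=y_0$ gives $F(y_0)=ma_0$. So $T$ is maximal monotone.

Now let $C$ be as in (c), and let $(x_0,x_0^*)\in X\times X^*$ be arbitrary. Since $D_T$ is dense, $\operatorname{co}D_T-C$ is absorbing.

*Claim II.* If $x_0\notin C$, then $G(x_0,x_0^*,T+\partial I_C)=-\infty$.

*Claim III.* If $x_0\in C$, then $G(x_0,x_0^*,T+\partial I_C)\le0$.

By (ii), these two claims prove (c).

*Proof of Claim I.* If $k>n$, any $k+2$ values of $\zeta$ are affinely dependent. By (∗), the set $\{\sigma;\ \chi_k(\zeta(\sigma))>0\}$ does not contain $k+2$ points at mutual distances at least $4^{-k}/\kappa$. It is therefore covered by $k+1$ intervals of length $2\cdot4^{-k}/\kappa$. The total length of these intervals, over all $k>n$, is less than $1$.

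For the other two claims, write $x(W)=\{x_p;\ p\in W\}$. Call a closed affine subspace $\mathcal M\subseteq\mathcal L$ *rich* if, for every bounded $W_0\subseteq\mathcal L$ and every $\eta>0$, there is a bounded $W\subseteq\mathcal M$ with $x(W_0)\subseteq x(W)+\eta B$. In that case $x(\mathcal M)$ is dense in $X$. Moreover, since $x(\mathcal L)-C$ is absorbing, Lemma 2.1 yields a bounded closed convex $W\subseteq\mathcal M$ and $\delta>0$ such that
$$x(W)-C\supseteq\delta B.\tag{2.5}$$

*Proof of Claim II.* The functional $\ell(t,u)=\sum u_j$ satisfies $|\ell(y)|\le|y|$ on $D_A$. There are $v\in D_A$ with $\ell(v)=1$ and $\|v\|_Y$ arbitrarily small. Put
$$\mathcal M=\{p\in\mathcal L;\ ma_p=0,\ \ell(y_p)=2\}.$$
To see that $\mathcal M$ is rich, replace $(y,a)$ by $(y+(2-\ell(y))v,\,Pa)$, with $P$ as in Lemma 2.5(b), and use (2.4).

On $\mathcal M$ we have $F(y_p)=0=ma_p$. By (i), the closures $K_k$ of the sets $x(\{p\in\mathcal M;\ \|p\|\le k\})$ lie in $D_T$. Discarding the first few, we may assume that they all contain $x(W)$. Lemma 2.2 gives $g$ with $g(x_0)<\infty$, $D_{\partial g}\subseteq D_T$, and $\operatorname{dom}g-C$ absorbing.

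Let $\hat C=\overline{\operatorname{co}}(C\cup\{x_0\})$. By (iii), $\partial g+\partial I_C$ is maximal and $\partial g+\partial I_{\hat C}=\partial(g+I_{\hat C})$. By the Brøndsted–Rockafellar theorem, $x_0$ lies in the closure of $D_{\partial g}\cap\hat C$, so this set is not contained in $C$. By Lemma 2.3, some point of $D_{\partial g}\cap C\subseteq D_T\cap C$ faces $x_0$. Multiplying its normal by large scalars proves the claim.

*Proof of Claim III.* Write $Qx_0=(y_0,z_0)$, take $a_0$ and $\Lambda$ from Lemma 2.5(b), and fix $\varepsilon>0$. By that lemma and (2.4), the subspace $\mathcal M=\{p\in\mathcal L;\ a_p\in\Lambda\cap\ker m\}$ is rich. Take $W$ and $\delta$ as in (2.5). We have the following correction rule:

(∗∗) if $p\in\mathcal L$, $0<\theta<1$, and $\operatorname{dist}(x_p,C)<\theta\delta$, then $(1-\theta)x_p+\theta x_w\in C$ for some $w\in W$.

Indeed, take $c_1\in C$ with $\|x_p-c_1\|<\theta\delta$ and solve $x_w-c_2=\frac{1-\theta}\theta(c_1-x_p)$ with $w\in W$ and $c_2\in C$.

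Let $\mathcal P$ be the convex set $\{p\in\mathcal L;\ x_p\in C,\ a_p\in\Lambda\}$. By (∗∗), $x(\mathcal P\cap\mathcal M)$ is dense in $C$.

The function $q(y)=\langle Ay,y-y_0\rangle$ is convex, continuous, and bounded on bounded subsets of $D_A$. It vanishes at the finite truncations of $y_0$. So there are $p\in\mathcal M$ with $q(y_p)=0$ and $x_p$ arbitrarily close to $x_0$. Using (∗∗) with a small $\theta$, we obtain a point $p=p_0\in\mathcal P\cap\mathcal M$ satisfying
$$\|x_p-x_0\|<\varepsilon,\qquad q(y_p)<\varepsilon.\tag{2.6}$$
Since $\pi y(\cdot)$ is not constant on $C$, there is $p_1\in\mathcal P\cap\mathcal M$ with
$$2\kappa:=\|\pi y_{p_1}-\pi y_{p_0}\|_0>0.$$
Moving $p_1$ towards $p_0$, we may assume that (2.6) holds on the whole segment $[p_0,p_1]$. Fix $n$ as in Claim I for the resulting $\kappa$.

Let $\lambda>n$ be a large parameter. For $k\le n$, Lemma 2.5(b) and (2.4) give $v_k\in\mathcal L$ with
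$$y_{v_k}=0,\qquad a_{v_k}\in\Lambda,\qquad ma_{v_k}=2\lambda\mu_k,\qquad\|x_{v_k}\|<\delta/2.$$
By (∗∗) there is $w_k\in W$ such that $r_k=\frac12(p_0+v_k+w_k)\in\mathcal P$. Then $ma_{r_k}=\lambda\mu_k$, while $x_{r_k}$ and $y_{r_k}$ are bounded in $X$ and $D_A$ independently of $\lambda$.

For $\sigma\in[0,1]$ and $s\in[0,1]^n$ put
$$p(\sigma,s)=\Big(1-\frac n\lambda\Big)\big((1-\sigma)p_0+\sigma p_1\big)+\frac1\lambda\sum_{k\le n}\big(s_kr_k+(1-s_k)p_0\big).$$
This is an affine map into $\mathcal P$, and $ma_{p(\sigma,s)}=\sum_{k\le n}s_k\mu_k$. For large $\lambda$, all its values satisfy (2.6).

There is $\rho$, independent of $\lambda$, such that for $k\le n$
$$|\chi_k(y_{p(\sigma,s)})-\chi_k(y_{p(\sigma',s')})|\le\rho|\sigma-\sigma'|+\frac\rho\lambda\|s-s'\|_\infty.$$
If $\lambda\ge2\rho$, the contraction principle gives a $2\rho$-Lipschitz map $\sigma\mapsto s(\sigma)\in[0,1]^n$ such that the curve $\zeta(\sigma)=y_{p(\sigma,s(\sigma))}$ satisfies
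$$s_k(\sigma)=\chi_k(\zeta(\sigma))\quad\text{for }k\le n.$$
This curve lies in an affine subspace of dimension at most $n+1$. In the norm $\|\cdot\|_0$ it differs from $(1-\sigma)y_{p_0}+\sigma y_{p_1}$ by a map with Lipschitz constant $O(1/\lambda)$. So Claim I applies when $\lambda$ is large.

Take the $\sigma$ provided by Claim I and put $p=p(\sigma,s(\sigma))$. Then $F(y_p)=ma_p$, so $x^*=Q^*(Ay_p,a_p)\in T(x_p)$, and $x_p\in C$. By (2.2) and (2.6),
$$\begin{aligned}\langle x^*-x_0^*,x_p-x_0\rangle&=q(y_p)+\langle a_p-a_0,-Ea_p-z_0\rangle+\langle Q^*(0,a_0)-x_0^*,x_p-x_0\rangle\\&\le\varepsilon\,\big(1+\|Q^*(0,a_0)-x_0^*\|\big).\end{aligned}$$
Since $\varepsilon$ is arbitrary, this proves Claim III and the proposition. □

Suppose that $S$ is monotone, that $0\in S(0)$, and that
$$y(x)\in N\quad\text{whenever }x\in D_S\text{ and }|y(x)|\le1.\tag{2.7}$$
By Proposition 2.6(a), $|y(x)|>1$ on $D_T\cap D_S$, and so $G(0,0,T+S)\ge\frac23$. Thus $T+S$ is not maximal monotone.

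**Theorem 2.7.** *Let $X$ have $c_0$ as a quotient. There are a $\mathcal C_1$-regular maximal monotone operator $T$ and a proper convex lower semicontinuous function $f$ on $X$ such that $D_T-D_{\partial f}=X$ and $T+\partial f$ is not maximal monotone.*

**Proof.** Take $Y_1=c_0$ and $\pi(t,u)=(0,u)$. Let $(e_j,\theta_j)_{j\ge1}$ be dense in $\ell^1\times\mathbb R$, and put
$$\omega_j=2^{-j}(1+\|e_j\|)^{-2},\qquad\gamma_j(u)=\omega_j\big(\sin(\langle e_j,u\rangle+\theta_j)-\sin\theta_j\big).$$
Then $\gamma=(\gamma_j):c_0\to c_0$ is continuous and $\gamma(0)=0$. For $Qx=(t,u,z)$ define
$$f(x)=\sum_j\Big(|t_j-\gamma_j(u)|+\omega_j\langle e_j,u\rangle^2\Big).$$
The functions $r\mapsto r^2\pm\sin(r+\theta)$ are convex, so each term is the maximum of two continuous convex functions. Thus $f$ is convex and lower semicontinuous. Also $f\ge0=f(0)$, so $0\in\partial f(0)$.

Where $t=\gamma(u)$, the function $f$ touches its continuous convex minorant $\sum\omega_j\langle e_j,u\rangle^2$. Such points therefore belong to $D_{\partial f}$. Conversely, any subgradient of $f$ at $x$ has the form $Q^*(t^*,u^*,z^*)$, with $|t_j^*|=1$ whenever $t_j\ne\gamma_j(u)$. Since $t^*\in\ell^1$, the sequence $t-\gamma(u)$ is finitely supported. Hence $S=\partial f$ satisfies (2.7) with
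$$N=\{(t,u);\ |(t,u)|\le1,\ t-\gamma(u)\text{ is finitely supported}\}.$$
This set is $\sigma$-compact, because $|\cdot|$ is lower semicontinuous and $\{u;\ \sum4^ju_j^2\le1\}$ is compact.

Suppose that $\sum_i\lambda_i(t^i,u^i)=0$ and $\sum_i\lambda_i=0$ for finitely many points of $N$ with distinct $u^i$. Then $\sum_i\lambda_i\sin(\langle e_j,u^i\rangle+\theta_j)=0$ for all large $j$. By density, the same identity holds for every $(e,\theta)\in\ell^1\times\mathbb R$. Distinct characters of the group $\ell^1$ are linearly independent, so all the $\lambda_i$ vanish.

Let $T$ be given by Proposition 2.6. Part (b) gives $D_T-D_{\partial f}=X$, and $T+\partial f$ is not maximal by (2.7). If $C\in\mathcal C_1(T)$, then $\operatorname{co}D_T-C$ is absorbing. The $u$-coordinates of the points of $D_T$ lie in a proper linear subspace of $c_0$, so $u$ is not constant on $C$. By part (c) and Lemma 2.4, $T$ is $\mathcal C_1$-regular. □

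**Theorem 2.8.** *Let $X$ have $c_0$ as a quotient and let $d\ge1$. There is a $\mathcal C_0$-regular maximal monotone operator $T$ on $X$ such that*

(a) *$T+\partial I_C$ is maximal for every $C\in\mathcal C_1(T)$ whose closed affine hull has codimension less than $d$;*

(b) *$T+\partial I_H$ is not maximal for some closed subspace $H$ of codimension $d$ with $D_T-H=X$.*

*In particular $T$ is not $\mathcal C_1$-regular.*

**Proof.** Take $Y_1=\mathbb R^d$, $\pi(t,u)=(t,0)$, and $N=\{(0,u);\ |(0,u)|\le1\}$. The hypothesis of Proposition 2.6 holds trivially. Part (c) of that proposition gives (a), and Lemma 2.4 gives $\mathcal C_0$-regularity.

Let $H=\{x;\ \pi y(x)=0\}$. Then $D_T-H=X$ by Proposition 2.6(b), and $\partial I_H$ satisfies (2.7). The last assertion follows because a $\mathcal C_1$-regular operator has a maximal sum with $\partial I_C$ for every $C\in\mathcal C_1(T)$ [15, Corollary 2.4]. □

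**Corollary 2.9.** *On every Banach space containing a copy of $c_0$ or $\ell^1$ there are two $\mathcal C_1$-regular operators, one of them a subdifferential, which satisfy the dom–dom condition and have a nonmaximal sum. A Banach lattice carries such a pair if and only if it is not reflexive.*

**Proof.** The copy $X_0$ has $c_0$ as a quotient. Take $T_0$ and $f$ on $X_0$ from Theorem 2.7. Extend $f$ by $+\infty$, and put $T(x)=\{x^*;\ x^*|X_0\in T_0(x)\}$ for $x\in X_0$. Then $T$ is maximal by (vi), $D_T-D_{\partial f}=X_0$, and $G(0,0,T+\partial f)>0$.

If $C\in\mathcal C_1(T)$, then $C\cap X_0\in\mathcal C_1(T_0)$ and $\operatorname{cone}(X_0-C)$ is a closed subspace. By (iii), $\partial I_C+\partial I_{X_0}=\partial I_{C\cap X_0}$. Hence $T+\partial I_C=T+\partial I_{C\cap X_0}$, which is maximal by (vi), and Lemma 2.4 applies.

Finally, a nonreflexive Banach lattice contains $c_0$ or $\ell^1$ [8, Theorem 1.c.5], while in a reflexive space (iii) applies to all maximal monotone operators. □

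We have not decided whether such pairs exist on every nonreflexive Banach space.

## 3. A sum theorem

For a continuous affine map $\Phi$ with linear part $\Phi_0$, let $\Phi^*T\Phi$ denote the operator $x\mapsto\Phi_0^*T(\Phi x)$. We say that $T$ and $\Phi$ satisfy the *dom–dom condition* if $\operatorname{cone}(\operatorname{co}D_T-\operatorname{range}\Phi)$ is a closed subspace.

**Definition 3.1.** A maximal monotone operator is *elementary* if at least one of the following holds:

(1) it is of type (D);

(2) its graph is an affine subspace;

(3) its domain is closed and convex;

(4) its domain has nonempty interior in its closed affine hull.

The class $\mathcal K$ consists of the operators $\Phi^*(T_1\times\dots\times T_n)\Phi$, where the $T_k$ are elementary operators on arbitrary Banach spaces, and $T_1\times\dots\times T_n$ and $\Phi$ satisfy the dom–dom condition.

Call convex sets $A_0,\dots,A_n\subseteq X$ *transversal* if $A_0\times\dots\times A_n-\{(x,\dots,x);\ x\in X\}$ is absorbing in $X^{n+1}$. For two sets this means that their difference is absorbing.

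**Lemma 3.2.** *Fix a nonempty subfamily of a finite family of convex sets. The family is transversal if and only if both the subfamily and the family obtained by replacing it with its intersection are transversal.*

**Proof.** Either condition gives a common point, which we take to be $0$. Put $\Gamma_k=\operatorname{cone}A_k$. Transversality means that for any vectors $h_k$ there is $x$ with $x+h_k\in\Gamma_k$ for all $k$. Necessity is now clear.

For sufficiency, let $I$ index the subfamily. Choose $x$ which works for $k\in I$. Then choose $x'\in\bigcap_{k\in I}\Gamma_k$ with $x'+x+h_k\in\Gamma_k$ for $k\notin I$. The vector $x+x'$ works for all $k$. □

The idea of the next proof is to compare one summand at a time with a subdifferential chosen for the point being tested. Case III adapts arguments of Borwein and Yao [3, Propositions 3.1 and 3.2].

**Proposition 3.3.** *Let $R,S_1,\dots,S_n$ be maximal monotone on $X$, with $R$ of type (D). Suppose that each $S_k$ has an affine graph, or a closed convex domain, or a domain with nonempty interior. Put $A_k=D_{S_k}$ in the first two cases and $A_k=\operatorname{int}D_{S_k}$ in the third. If $\Delta_R,A_1,\dots,A_n$ are transversal, then $R+S_1+\dots+S_n$ is maximal monotone.*

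**Proof.** We use induction on $n$, for all spaces at once. The case $n=0$ is trivial. Put
$$T=R+S_1+\dots+S_{n-1},\qquad S=S_n,\qquad\Theta=\Delta_R\cap A_1\cap\dots\cap A_{n-1}.$$
By Lemma 3.2 and the induction hypothesis, $T$ is maximal and $\Theta-A_n$ is absorbing. The set $\Theta\subseteq\Delta_T$ is an increasing union of bounded closed convex sets. Also $\operatorname{co}D_T\subseteq\overline\Theta$, because $[x,z)\subseteq\Theta$ for $x\in\Theta$ and $z\in D_T$. We first observe:

(†) if $g$ is proper, convex, and lower semicontinuous, and $\Theta-\operatorname{dom}g$ is absorbing, then $T+\partial g$ is maximal.

Indeed, $\Delta_R,A_1,\dots,A_{n-1},\operatorname{dom}g$ are then transversal. So $R+\partial g$ is of type (D) by (iii), and $\Delta_{R+\partial g}\supseteq\Delta_R\cap\operatorname{dom}g$. The induction hypothesis now applies with $R+\partial g$ in place of $R$. The same argument proves (†) on $X\times\mathbb R$, for $T\times0$ and $\Theta\times\mathbb R$.

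Fix $(x,x^*)$ and write $G=G(x,x^*,T+S)$. By (ii) it is enough to prove that $G\le0$. Put
$$W_k=\overline{\operatorname{co}}\{w\in kB;\ S(w)\cap kB^*\ne\emptyset\}.$$
By Lemma 2.1, $\Theta-W_k$ is absorbing for large $k$. We postpone the proof of the following claim.

*Claim.* Let $W$ be a closed convex subset of some $W_k$, with $\Theta-W$ absorbing, and let $K=\operatorname{co}(W\cup\{x\})$. If $D_T\cap K\subseteq D_S$, then $G\le0$.

*Case I: the graph of $S$ is affine.* By (i), $W_k\subseteq D_S$, so (†) with $g=I_{W_k}$ shows that $D_T\cap D_S\ne\emptyset$. If $x\notin\overline{D_S}$, it follows from (i) that $G=-\infty$.

Let $x\in\overline{D_S}$. The function $(z,s^*)\mapsto\langle s^*,z-x\rangle$ is convex on the graph of $S$. Together with (i), this shows that the sets
$$K_k=\{(z,\alpha)\in X\times\mathbb R;\ \langle s^*,z-x\rangle\le\alpha\text{ for some }s^*\in S(z)\cap kB^*\}$$
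are closed and convex. Since $S$ is of type (FPV), $(x,0)\in\overline{\bigcup K_k}$. We start the sequence at an index for which $(\Theta\times\mathbb R)-K_k$ is absorbing.

Given $\varepsilon>0$, take $g_0$ from Lemma 2.2 for the point $(x,0)$, and put $g(z,\alpha)=g_0(z,\alpha)+\alpha$. By (†) there are $(z,\alpha)$, $t^*\in T(z)$, and $\xi\in\partial g(z,\alpha)$ with
$$\langle t^*-x^*,z-x\rangle+\langle\xi,(z-x,\alpha)\rangle\le\varepsilon.$$
The second term is at least $g(z,\alpha)-g(x,0)\ge\alpha-\varepsilon$. Since $(z,\alpha)\in\bigcup K_k$, we obtain $G\le2\varepsilon$.

*Case II: $C=D_S$ is closed and convex.* If a point of $D_T\cap C$ faces $x$, then $G=-\infty$ by (i). Otherwise (†) and Lemma 2.3 give $D_T\cap\overline{\operatorname{co}}(C\cup\{x\})\subseteq C$, and the Claim applies with $W=W_k$.

*Case III: $\operatorname{int}D_S\ne\emptyset$.* Put $C=\overline{D_S}$. Applying (†) to the indicator function of a small ball centered in $\Theta\cap\operatorname{int}C$, we find $x_0\in D_T\cap\operatorname{int}C$. Choose $r>0$ such that $x_0+3rB\subseteq\operatorname{int}C$ and $S$ is bounded on this ball. Let $W=x_0+rB$ and $K=\operatorname{co}(W\cup\{x\})$.

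If $x\in\operatorname{int}C$, the Claim gives $G\le0$. The inequality extends to $x\in C$ by the convexity of the Fitzpatrick function of $T+S$ on a segment joining $(x,x^*)$ to a point of the graph above $x_0$. So let $x\notin C$.

Suppose first that $D_T\cap K$ misses the boundary of $C$. Then $T+\partial I_{K\cap C}\subseteq T+\partial I_K$, and the former operator is maximal by (†). Hence $D_T\cap K\subseteq\operatorname{int}C$, and the Claim applies.

Otherwise, let $z\in D_T\cap K$ be a boundary point of $C$. Write $z=x+\tau(w-x)$ with $w\in W$ and $0<\tau<1$. Since $w\in\operatorname{int}C$, the point $z$ faces $x$. Thus $G=-\infty$ if $z\in D_S$. Assume that $z\notin D_S$.

Fix $\theta>0$ with $\theta\|x-z\|\le r$. For small $\delta>0$ put
$$V=z+\delta(W-z)\subseteq\operatorname{int}C,\qquad v=z+\delta(x_0-z)+\delta\theta(x-z)\in V.$$
The interior of $V$ meets $\operatorname{co}D_T$, so $T+\partial I_V$ is maximal by (†). Hence there are $y_\delta\in V$ and $t_\delta^*\in T(y_\delta)$ with $\langle t_\delta^*,y_\delta-v\rangle\le\delta$. Now
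$$y_\delta-v=(1-\delta-\delta\theta)(y_\delta-z)+\delta(y_\delta-x_0)+\delta\theta(y_\delta-x).$$
By monotonicity of $T$, there is a constant $c$ such that $\langle t_\delta^*,y_\delta-z\rangle\ge-c\delta$ and $\langle t_\delta^*,y_\delta-x_0\rangle\ge-c$. Therefore $\langle t_\delta^*,y_\delta-x\rangle$ is bounded above as $\delta\to0$.

Take $s_\delta^*\in S(y_\delta)$. Since $y_\delta\to z\notin D_S$, (i) gives $\|s_\delta^*\|\to\infty$. Write $y_\delta=x+\tau(w_\delta-x)$, so that $w_\delta\to w$. Monotonicity against the points of $w_\delta+rB$ gives $\langle s_\delta^*,y_\delta-w_\delta\rangle\ge r\|s_\delta^*\|-c'$ for a constant $c'$. Hence
$$\langle s_\delta^*,y_\delta-x\rangle=-\frac\tau{1-\tau}\langle s_\delta^*,y_\delta-w_\delta\rangle\longrightarrow-\infty,$$
and $G=-\infty$.

*Proof of the Claim.* By monotonicity, $\langle s^*,w-z\rangle\le k(k+\|z\|)$ for $w\in W_k$ and $s^*\in S(z)$. For $z\in K$ the right side is bounded by some $b>0$. The function
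$$h(z)=\min\{\tau\ge0;\ z\in x+\tau(W-x)\}\qquad(\min\emptyset=+\infty)$$
is convex and lower semicontinuous. So is the function $g$ equal to $bh/(1-h)$ where $h<1$ and to $+\infty$ elsewhere. We have $g(x)=0$ and $x+\tau(W-x)\subseteq\operatorname{dom}g\subseteq K$ for $0\le\tau<1$. By Lemma 2.1 and (†), $T+\partial g$ is maximal.

Let $z\in D_T$ and $\xi\in\partial g(z)$. By hypothesis there is $s^*\in S(z)$. Writing $z=x+\tau(w-x)$ with $\tau=h(z)$ and $w\in W$, we get
$$\langle s^*,z-x\rangle=\frac\tau{1-\tau}\langle s^*,w-z\rangle\le g(z)\le\langle\xi,z-x\rangle.$$
Thus $G\le G(x,x^*,T+\partial g)\le0$. □

**Theorem 3.4.** *In arbitrary Banach spaces, the class $\mathcal K$ contains the elementary operators and has the following properties.*

(a) *Its members are maximal monotone and $\mathcal C_1$-regular.*

(b) *If $T\in\mathcal K$ and the continuous affine map $\Psi$ satisfy the dom–dom condition, then $\Psi^*T\Psi\in\mathcal K$.*

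(c) *If $T,S\in\mathcal K$, then $T\times S\in\mathcal K$. If they act on the same space and satisfy the dom–dom condition, then $T+S\in\mathcal K$.*

**Proof.** Taking $n=1$ and $\Phi=\mathrm{id}$ shows that elementary operators belong to $\mathcal K$.

Let $T=\Phi^*\mathbf T\Phi\in\mathcal K$, where $\mathbf T=T_1\times\dots\times T_n$ acts on $\mathbf X=\prod X_k$ and $\Phi:X\to\mathbf X$. After a translation, $\Phi$ is linear and $0\in\operatorname{co}D_{\mathbf T}$. We first show that $T$ is maximal.

Assume to begin with that each $D_{T_k}$ spans a dense subspace of $X_k$. Then $\operatorname{co}D_{\mathbf T}-\Phi X$ is absorbing. Assign one of the kinds (1)–(4) to each $T_k$. Put $A_k=\operatorname{int}D_{T_k}$ for kind (4), and $A_k=\operatorname{co}D_{T_k}$ otherwise.

The set $\prod A_k-\Phi X$ is still absorbing. Indeed, take $d_0\in\prod A_k$ and write $-\theta d_0=d-\Phi x$ with $\theta>0$ and $d\in\operatorname{co}D_{\mathbf T}$. Then $(d+\theta d_0)/(1+\theta)$ lies in $\prod A_k\cap\Phi X$, and averaging with this point proves the assertion.

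By Lemma 3.2, the graph $H$ of $\Phi$ and the sets $\{(x,e)\in X\times\mathbf X;\ e_k\in A_k\}$ are transversal. Regard each $T_k$ as an operator on $X\times\mathbf X$ by taking its product with zero operators. By (iii), the sum $R$ of $\partial I_H$ and the operators of kind (1) is of type (D). Proposition 3.3 now shows that $(0\times\mathbf T)+\partial I_H$ is maximal. If $(x,x^*)$ is monotonically related to $T$, then $((x,\Phi x),(x^*,0))$ is monotonically related to this operator, and so lies in its graph. This says that $x^*\in T(x)$.

In general, put
$$X_k'=\overline{\operatorname{lin}}\,D_{T_k},\qquad\mathbf X'=\prod X_k',\qquad X'=\Phi^{-1}\mathbf X',\qquad\Gamma=\operatorname{cone}(\operatorname{co}D_{\mathbf T}).$$
The closed subspace $V=\Gamma+\Phi X$ equals $\mathbf X'+\Phi X$. Therefore
$$\Gamma+\Phi X'=\mathbf X',\quad\text{and }\Phi\text{ induces an isomorphism }X/X'\to V/\mathbf X'.\tag{3.1}$$
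By (iii) and (vi), each $T_k|X_k'$ is elementary, so $T|X'$ is maximal by the case already treated. By (3.1), $\Phi^*(\mathbf X'^\perp)=X'^\perp$, so $T=T+X'^\perp$. Thus $T$ is maximal by (vi).

To prove (b), translate so that $\Phi$ and $\Psi$ are linear and $0\in\operatorname{co}D_T$. We check first that
$$X'\subseteq\overline{\operatorname{lin}}\,D_T.\tag{3.2}$$
Put $\Gamma'=\operatorname{cone}\Delta_{\mathbf T}$. Since $\Phi^{-1}\Delta_{\mathbf T}\subseteq\Delta_T$, (i) gives $\Phi^{-1}\Gamma'\subseteq\overline{\operatorname{lin}}\,D_T$. By (3.1) and Lemma 2.1, there is a constant $c$ such that every $e\in\mathbf X'$ has the form $\gamma-\Phi v$ with $\gamma\in\Gamma'$ and $\|v\|\le c\|e\|$.

Given $x\in X'$, write successively
$$\Phi x=\gamma_1-\gamma_2+e,\qquad e=\gamma_3-\Phi v,\qquad-\gamma_2=\gamma_4-\Phi x',$$
with $\gamma_i\in\Gamma'$ and with $e$ and $v$ arbitrarily small. Both $\Phi x'$ and $\Phi(x+v+x')$ lie in $\Gamma'$. Hence $x+v\in\overline{\operatorname{lin}}\,D_T$, which proves (3.2).

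The closed subspace $U=\operatorname{cone}(\operatorname{co}D_T-\operatorname{range}\Psi)$ therefore contains $X'$. Since $\Phi(\operatorname{co}D_T)\subseteq\Gamma$, we have
$$\Gamma+\operatorname{range}\Phi\Psi=\Gamma+\Phi U=\mathbf X'+\Phi U,$$
and this is a closed subspace by (3.1). So $\mathbf T$ and $\Phi\Psi$ satisfy the dom–dom condition, and (b) follows.

Closure under products is immediate from the definition. The assertion about sums is (b), applied to $T\times S$ and $\Psi x=(x,x)$. Finally, $\partial I_C$ is elementary, so $T+\partial I_C$ is maximal for every $C\in\mathcal C_1(T)$. Lemma 2.4 completes the proof of (a). □

**Corollary 3.5.** *On any Banach space, the sum of two elementary operators satisfying the dom–dom condition is maximal monotone and $\mathcal C_1$-regular. On a space having $c_0$ as a quotient,*
$$\mathcal K\subsetneq\{\mathcal C_1\text{-regular operators}\}\subsetneq\{\mathcal C_0\text{-regular operators}\}.$$

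**Proof.** The first assertion is contained in Theorem 3.4. By the same theorem, the operator $T$ of Theorem 2.7 cannot belong to $\mathcal K$. The second inclusion is strict by Theorem 2.8. □
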